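# Near-Linear Convex Hull Formulations for Staffing Recourse with a Fixed Number of Split Shifts

Claude

*Autonomous unpublished manuscript*

We study the second-stage mixed-integer set of a two-stage stochastic staffing model. Kim and Mehrotra described its convex hull, for all integer first-stage decisions at once, when the matrix of adjustment patterns is totally unimodular. A single split shift can rule out any description of their form. We allow $k$ exceptional patterns, whose removal leaves a totally unimodular matrix. Suppose that $k$ and a bound $\Delta$ on the subdeterminants are fixed, that there are $n$ patterns and periods in total, and that demands and staffing levels lie between $0$ and $U$. We show that one linear system of size $O(n\,\mathrm{polylog}(nU))$ projects onto the convex hull for every integer vector of staffing levels. The system uses auxiliary continuous variables, and its right-hand side is affine in the binary digits of the staffing levels. We also deduce that, for fixed $k$ and $\Delta$, integer programs whose matrices have subdeterminants bounded by $\Delta$ and become totally unimodular after deleting $k$ columns have integer hulls with polynomial-size extended formulations, whatever the right-hand side.

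## 1. Introduction

In a two-stage staffing model, the staffing levels $\chi$ are chosen before demand is known, and shifts are added or cancelled afterward. These adjustments are integer, and each scenario has its own copy of them. Kim and Mehrotra (2015, Theorem 1) showed that their integrality can be dropped after adding one mixed-integer rounding (MIR) inequality per period. Their proof needs a totally unimodular pattern matrix, which they obtain by taking each pattern to be one block of consecutive hours. A split shift, or a shift that wraps around the end of a cyclic week, consists of two blocks.

In this paper, we convexify the second stage when $k$ patterns are exceptional. Two remedies are immediate. One can keep $k$ integer variables in every scenario. Alternatively, one can take a disjunction over the values of these variables, which has at least $U^k$ terms when they range up to $U$. The first remedy does not give a linear description, and the second is exponential in the encoding length of the data.

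**Contributions of this paper.** For fixed $k$ and a fixed subdeterminant bound $\Delta$, we give an exact parametric extended formulation of size $O(n\,\mathrm{polylog}(nU))$, where $U$ bounds the demands and staffing levels (Theorem 1). This covers any number of one-block shifts together with a fixed number of split or wrap-around shifts. For a fixed number of arbitrary 0/1 exceptional patterns, the size is quasi-polynomial. In both cases, all second-stage variables become continuous. The only new integer variables are the binary digits of $\chi$, which all scenarios share (Corollary 1).

For a single right-hand side and fixed $k$ and $\Delta$, we obtain a polynomial size bound that does not depend on $U$ (Corollary 2). To our knowledge, neither bound was known even for $k=1$ and $\Delta=2$. Our results concern the size of formulations. We make no claim about the time needed to generate them or about their practical performance.

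**Organization of this paper.** Section 2 reviews related work. Section 3 states the model and the main theorem and gives basic properties of the second stage. Section 4 constructs the formulation and proves that it is tight. Section 5 presents consequences and limiting examples, and Section 6 concludes.

## 2. Literature Review

### 2.1. Literature review of parametric convexification

The argument of Kim and Mehrotra (2015) builds on Miller and Wolsey (2003). Bansal et al. (2018) extended the approach to further structured second stages, including mixing and lot-sizing sets. For an arbitrary integer matrix, Eisenbrand and Rothvoss (2026) proved that the integer hull has a description that is affine in the right-hand side on each residue class of a suitable modulus. Ligthart (2026) proved periodic convexity of value functions with separable convex objectives. These two results need no bound on the right-hand side, and ours does not subsume them. However, their bounds on the modulus are at least exponential in the number of variables or constraints, and they do not give polynomial-size formulations when both numbers grow. We borrow their idea of conditioning on residues. Binary expansion of first-stage decisions is a standard device (Zou et al. 2019).

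### 2.2. Literature review of formulations for nearly totally unimodular systems

A totally unimodular system with $k$ additional columns has a formulation with $k$ integer variables (see Bader et al. 2018). When $k$ and $\Delta$ are fixed, one objective can be optimized by enumerating these variables near an optimum of the linear relaxation (Cook et al. 1986; see also Aprile et al. 2025). This does not describe the hull, whose vertices may use exponentially many values of these variables (Section 5). Paat et al. (2023) give extended formulations for the integer hulls of strictly $\Delta$-modular cographic cones. Adding one equation, rather than one column, to a totally unimodular system can make the extension complexity exponential (Jia et al. 2023).

Our construction uses disaggregated copies of a polyhedron (Balas 1998) linked by local consistency conditions (Sherali and Adams 1990). The copies are indexed in part by transcripts of a comparison protocol, built from the protocol of Feige et al. (1994) and the low-degree extension of Babai et al. (1991). Faenza et al. (2015) showed that extended formulations correspond to protocols that compute slacks exactly in expectation. Our protocol makes errors, and the main step is to show that the formulation is nevertheless exact.

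## 3. The Second-Stage Problem

### 3.1. Model description and main result

Let $J$ be the set of adjustment patterns, let $T$ be the set of periods, and put $n=|J|+|T|$. Row $j$ of $W\in\mathbb Z^{J\times T}$ describes pattern $j$. For demand $d\in\mathbb R^T$ and staffing levels $\chi\in\mathbb Z^T$, the second-stage set of Kim and Mehrotra is

$$\mathcal P(\chi)=\{x=(y^+,y^-,u)\in\mathbb Z_+^J\times\mathbb Z_+^J\times\mathbb R_+^T:\ W^\top(y^+-y^-)-u\le d-\chi\}.$$

Here $y^+$ and $y^-$ count added and cancelled shifts, and $u$ is the overstaffing.

We assume throughout that $J=J_0\cup J_1$ with $|J_1|=k\ge1$, that the rows in $J_0$ form a totally unimodular matrix, and that every subdeterminant of $W$ has absolute value at most the integer $\Delta\ge1$. The *size* of a linear system is its number of variables and constraints. The notation $O_k$ hides constants that depend only on $k$.

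**Theorem 1.** *Let $U\ge1$ be an integer, let $d\in[0,U]^T$, and let $\mu\ge2$ be the least integer with $\mu^\mu\ge\log_2(n\Delta U)$. There is a linear system $Ex+F\zeta\le g+H\xi$ of size*

$$n\,(\Delta\mu)^{O_k(\mu)}$$

*such that, for every $\chi\in\{0,\dots,U\}^T$ with vector of binary digits $\xi$,*

$$\operatorname{conv}\mathcal P(\chi)=\{x:\ Ex+F\zeta\le g+H\xi\ \text{ for some real }\zeta\}.$$

*For fixed $k$ and $\Delta$, the size is $O\big(n\log^{O_k(1)}(nU)\big)$.*

The last sentence follows from $\Delta^\mu\le\max\{\Delta^\Delta,\mu^\mu\}$ and $\mu^\mu\le\max\{4,\log_2^3(n\Delta U)\}$.

If the patterns in $J_0$ are single blocks and those in $J_1$ have at most $\beta$ blocks, multilinearity of the determinant allows $\Delta=\beta^k$. For arbitrary 0/1 patterns in $J_1$, cofactor expansion allows $\Delta=|T|^k$, and the size is $n^{O_k(\log\log(4nU))}$.

### 3.2. Properties of the second-stage problem

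For $b\in\mathbb Z^T$, define

$$L(b)=\{(y^+,y^-,u)\ge0:\ W^\top(y^+-y^-)-u\le b\},$$

and let $S(b)$ be the set of points of $L(b)$ with integer $y^+,y^-$. By Meyer (1974), $\operatorname{conv}S(b)$ is a polyhedron with recession cone $L(0)$.

It suffices to study these sets. Put $\phi_t=d_t-\lfloor d_t\rfloor$. For integer $\eta$,

$$(\eta-d_t)^+=(1-\phi_t)(\eta-\lfloor d_t\rfloor)^++\phi_t(\eta-\lfloor d_t\rfloor-1)^+ .$$

This is the interpolation behind the MIR inequality. It shows that $\mathcal P(\chi)$ is the image, under $u_t=(1-\phi_t)u_t'+\phi_tu_t''$, of the set $S(b)$ for the matrix $[W\ W]$ and

$$b=(\lfloor d\rfloor-\chi,\ \lfloor d\rfloor+\mathbf 1-\chi).\tag{1}$$

Repeating columns preserves our assumptions and at most doubles $n$. We therefore work with $S(b)$, and keep the symbols $W$, $T$ and $n$.

Write $z(x)=(y_j^+-y_j^-)_{j\in J_1}$. Fix an integer $N\ge\Delta(|T|\,\|b\|_\infty+2n)$, and let $B=\mathbb Z^k\cap[-N,N]^k$.

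**Proposition 1.** $\operatorname{conv}S(b)=\operatorname{conv}\{x\in S(b):z(x)\in B\}+L(0)$.

*Proof.* By Cramer's rule, the vertices of $L(b)$ have entries at most $\Delta|T|\,\|b\|_\infty$, and $L(0)$ is generated by integer vectors with entries at most $\Delta$. A point of $S(b)$ is a convex combination of vertices plus a nonnegative combination of at most $2n$ generators. Subtracting the integer parts of the latter coefficients leaves a point of $S(b)$ with entries in $[0,N]$. The reverse inclusion holds because $L(0)$ is the recession cone. $\square$

Let $\mathcal W_0$ be the set of nonzero $w\in\mathbb Z^k$ with $\|w\|_\infty\le\Delta$. Call $f:\mathbb R^k\to\mathbb R$ *cellular* if it is convex and is affine on each closed full-dimensional cell cut out by the hyperplanes $w\cdot z=\beta$, where $w\in\mathcal W_0$ and $\beta\in\mathbb Z$.

**Proposition 2.** *If $c\cdot x$ is bounded below on $S(b)$, then*

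$$f(z)=\min\{c\cdot x:\ x\in L(b),\ z(x)=z\}$$

*is cellular. For integer $z$, the minimum is attained at an integer point.*

*Proof.* The objective is nonnegative on $L(0)$, hence bounded below on $L(b)$. Every $z$ is feasible, because $u$ can be increased. Thus $f$ is finite and convex.

Once $z$ is fixed, the problem separates. The pair $(y_j^+,y_j^-)$ for $j\in J_1$ contributes a function that is linear on each side of $z_j=0$, with optimal solution $(z_j^+,(-z_j)^+)$. Let $W_0$ and $W_1$ consist of the rows in $J_0$ and $J_1$. In equality form, the remaining problem has the totally unimodular matrix $[W_0^\top,-W_0^\top,-I,I]$ and right-hand side $b-W_1^\top z$.

By Cramer's rule, each basic variable has the form $\beta-w\cdot z$, where $\beta$ is an integer and each entry of $w$ is zero or, up to sign, a subdeterminant of $W$. A basis that is optimal at an interior point of a cell therefore stays feasible, and hence optimal, on the whole cell. Its solution is integer when $z$ is integer. $\square$

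## 4. A Tight Formulation

A cellular function can dip below its integer minimum between lattice points. Section 4.1 bounds such dips by the growth of the function far away. Sections 4.2–4.4 construct a relaxation in which the growth always pays for the dips.

### 4.1. A lower bound for cellular functions

Define the constants

$$\Gamma=k!\Delta^k,\quad \Lambda=k!\Gamma^k,\quad R_0=k\Delta(2k\Gamma+1)+1,\quad R=k^2\Lambda\Gamma R_0,\quad C=k\,k!\,(2\Lambda)^kR.$$

Each is at most $(2\Delta)^{O_k(1)}$. Let $\mathcal W$ be the set of nonzero $w\in\mathbb Z^k$ with $\|w\|_\infty\le\Lambda$, and put

$$\psi(t)=(|t|-R)^+-C\operatorname{dist}(t,\mathbb Z).$$

**Proposition 3.** *Let $f$ be cellular, with $f(0)=0$ and $f\ge0$ on $\mathbb Z^k$. There are $w_1,\dots,w_k\in\mathcal W$ and $\gamma_1,\dots,\gamma_k\ge0$ such that*

$$Rf(z)\ge\sum_{i=1}^k\gamma_i\,\psi(w_i\cdot z)\qquad\text{for all }z\in\mathbb R^k.$$

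*Proof.* *Step 1: an exchange inequality.* Call $v$ and $v'$ *conformal* if $(w\cdot v)(w\cdot v')\ge0$ for all $w\in\mathcal W_0$. For such vectors,

$$f(z+v)-f(z)\le f(z+v'+v)-f(z+v').\tag{2}$$

Indeed, for almost every $p$, the segment from $p$ to $p+v'$ crosses the hyperplanes transversally and one at a time. At a hyperplane with normal $w$, the gradient changes by a multiple $\kappa w$. Convexity gives $\kappa\,w\cdot v'\ge0$, and so $\kappa\,w\cdot v\ge0$. Hence $\nabla f(p)\cdot v\le\nabla f(p+v')\cdot v$. Integrating over $p\in[z,z+v]$ proves (2) for almost every $z$, and continuity gives the rest.

The hyperplanes $w\cdot z=0$, $w\in\mathcal W_0$, cut $\mathbb R^k$ into pointed cones. Any two vectors in one cone are conformal. Let $\mathcal G$ be the set of primitive integer generators of the extreme rays of these cones. Their entries have absolute value at most $\Gamma$. Put $\gamma(g)=f(R_0g)\ge0$ for $g\in\mathcal G$.

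If $\|z\|_\infty\le2k\Gamma+1$, then $|w\cdot z|\le R_0-1$ for all $w\in\mathcal W_0$, so $(R_0-1)g-z$ is conformal to $g$. For $\alpha\in[0,1]$, inequality (2) and convexity give

$$f(z+\alpha g)-f(z)\le\alpha\big[f(R_0g)-f((R_0-1)g)\big]\le\gamma(g).\tag{3}$$

*Step 2: choice of directions.* Let $V_0=\{0\}$. Successively choose $g_i\in\mathcal G\setminus V_{i-1}$ to minimize $\gamma$, and put $V_i=\operatorname{span}(g_1,\dots,g_i)$ and $\gamma_i=\gamma(g_i)$. Then $\gamma_1\le\dots\le\gamma_k$.

Let $G=[g_1\cdots g_k]$. By the Hermite normal form, some unimodular matrix $Z$ makes $ZG$ upper triangular with entries in $[0,|\det G|]$. The identity $Z=(ZG)\operatorname{adj}(G)/\det G$ shows that the rows $w_1,\dots,w_k$ of $Z$ lie in $\mathcal W$. Moreover,

$$V_i=\{z:\ w_j\cdot z=0\text{ for all }j>i\}.$$

*Step 3: points near the origin.* We claim that

$$Rf(z)\ge-C\sum_i\gamma_i\operatorname{dist}(w_i\cdot z,\mathbb Z)\qquad\text{if }\|z\|_\infty\le k\Gamma.\tag{4}$$

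Refine the cells by the hyperplanes $2w_i\cdot z\in\mathbb Z$. Both sides of (4) are affine on each refined cell, and each cell lies in a unit cube. It therefore suffices to prove the inequality at vertices $z$ with $\|z\|_\infty\le k\Gamma+1$.

The case $z\in\mathbb Z^k$ is clear. Otherwise, let $i$ be largest with $w_i\cdot z\notin\mathbb Z$. By Cramer's rule, $\operatorname{dist}(w_i\cdot z,\mathbb Z)\ge1/(k!(2\Lambda)^k)$. Since $Z$ is unimodular, $z\in\mathbb Z^k+V_i$. Hence $z+\sum_{j\le i}\alpha_jg_j$ is an integer point for some $\alpha_j\in[0,1)$. The function $f$ is nonnegative there, so $i$ applications of (3) give $f(z)\ge-k\gamma_i$. This proves (4).

*Step 4: arbitrary points.* Write $z=\sum_{p=1}^k\alpha_pe_p$, where $\alpha_p\ge0$ and the vectors $e_p\in\mathcal G$ lie in one cone. Put $z'=\sum_p(\alpha_p-\lfloor\alpha_p\rfloor)e_p$. By (2), $f$ is superadditive on this cone, so

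$$f(z)\ge f(z')+\sum_pf(\lfloor\alpha_p\rfloor e_p)\ge f(z')+\frac1{R_0}\sum_p\gamma(e_p)(\alpha_p-R_0)^+.\tag{5}$$

The second inequality uses convexity and $f(0)=0$ when $\alpha_p\ge R_0$, and nonnegativity on $\mathbb Z^k$ otherwise.

If $w_i\cdot e_p\ne0$, then $e_p\notin V_{i-1}$, and so $\gamma(e_p)\ge\gamma_i$. Also $|w_i\cdot e_p|\le k\Lambda\Gamma$. Thus, for each $i$,

$$\gamma_i(|w_i\cdot z|-R)^+\le k\Lambda\Gamma\sum_p\gamma(e_p)(\alpha_p-R_0)^+.$$

Sum over $i$, substitute in (5), and apply (4) to $z'$. Since $z-z'\in\mathbb Z^k$, the result follows. $\square$

### 4.2. Comparing two integers

Put $M=2R+4C+4$. Let $h\ge2$ be the least integer such that $\ell=h^h$ satisfies $2^\ell>k\Lambda N+1$. Choose a prime $q$ with $64h^3M\le q\le128h^3M$. We write $X_a$ for the bit of weight $2^a$ of an integer $X\in[0,2^\ell)$.

We use the following result of Feige et al. (1994), in the form stated by Barak et al. (2013). *Two parties holding distinct $m$-bit strings can find the first position where they differ, with error probability at most $\varepsilon$, using public randomness and $O(\log(m/\varepsilon))$ bits of communication.*

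**Lemma 1.** *There is a list of $q^5$ deterministic two-party protocols, called tests, on inputs $p,p'\in\mathbb F_q^h$. Each exchanges $O(\log q)$ bits, and its transcript determines an output that is either "stop" or an index $i$ with $p_i\ne p_i'$. For each pair $p\ne p'$, all but a fraction $1/q$ of the tests output the largest such index.*

*Proof.* Encode the vectors with the largest index first, and apply the cited protocol with $\varepsilon=1/(2q)$. One party announces the resulting index $i$. The parties exchange $p_i$ and $p_i'$, and output "stop" if these agree.

Following Newman (1991), sample $q^5$ settings of the public coins. By Hoeffding's inequality, a given pair is handled incorrectly by more than a fraction $1/q$ of them with probability at most $e^{-q^3/2}<q^{-2h}$. A union bound over pairs finishes the proof. $\square$

Arrange the positions $0,\dots,\ell-1$, in order, as the leaves of a complete $h$-ary tree of height $h$. Fix $r\in\mathbb F_q^h$. For a leaf $a$, put $H_a(X)=X_a$. For a node $v$ of height $i\ge1$ with children $v(0),\dots,v(h-1)$, put

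$$\mathbf H_v(X)=\big(H_{v(0)}(X),\dots,H_{v(h-1)}(X)\big),\qquad H_v(X)=\sum_{j=0}^{h-1}r_i^{\,j}H_{v(j)}(X)\in\mathbb F_q .$$

A *seed* $\theta$ consists of $r$ and tests $s_1,\dots,s_h$. The *search* on a pair $(X,Y)$ starts at the root. At a node $v$ of height $i\ge1$, it runs test $s_i$ on $\mathbf H_v(X)$ and $\mathbf H_v(Y)$, and then stops or moves to the indicated child. Its output $o$ is the leaf reached, or $-1$ if it stops. If $o\ge0$, then $X_o\ne Y_o$.

For a fixed seed, the search is a deterministic protocol with $O(h\log q)$ bits. Hence the pairs $(X,Y)$ whose transcript begins with a given string form a product set. We call its first factor a *transcript set*. There are $q^{O(h)}$ seeds and $q^{O(h)}$ transcript sets.

The next lemma estimates $|X-Y|$ by terms that each involve few bits of $X$.

**Lemma 2.** *Fix an integer $Y\in[0,2^\ell)$. For $j=0,\dots,\ell-1$, there are sets $I_j$ of at most four positions and sets $G_j$ of integers with the following properties.*

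1. *Each position belongs to $I_j$ for a nonempty interval of indices $j$.*
2. *Membership of $X\in[0,2^\ell)$ in $G_j$ depends on at most three bits of $X$, all in $I_j$.*
3. *$\sum_j2^j\mathbf 1[X\in G_j]\le2|X-Y|$.*
4. *If $X\ne Y$, there is a $j$ such that $X\in G_j$, $|X-Y|<2^{j+2}$, and $I_j$ contains the highest position where $X$ and $Y$ differ.*

*Proof.* Let $a(j)$ be the first position above $j+1$ at which the bit of $Y$ differs from $Y_{j+1}$. Put $I_j=\{j,j+1,j+2,a(j)\}$, omitting positions that do not exist. The indices $j$ with $a(j)=a$, if there are any, form an interval ending at $a-2$. This gives property 1.

Let $\delta_j=\lfloor X/2^j\rfloor-\lfloor Y/2^j\rfloor$. Define $G_0$ by $\delta_0\not\equiv0\pmod 8$, and $G_j$ for $j\ge1$ by $\delta_j\not\equiv0,\pm1\pmod 8$. Property 2 is immediate. Membership in $G_j$ implies $|X-Y|\ge2^j$, which gives property 3.

For property 4, let $j$ be largest with $|\delta_j|\ge2$, or $j=0$ if there is no such index. Then $|\delta_{j+1}|\le1$ and $1\le|\delta_j|\le3$. Thus $X\in G_j$ and $|X-Y|<2^{j+2}$. If $\delta_{j+1}=0$, the highest differing position is $j$. If $\delta_{j+1}=\pm1$, it is the position where the carry or borrow ends, namely $j+1$ or $a(j)$. $\square$

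### 4.3. The formulation and its validity

Put $K=k\Lambda N+M$. For $w\in\mathcal W$ and $z\in B$, define integers $X^w(z)$ and $\rho^w(z)$ by

$$w\cdot z+K=MX^w(z)+\rho^w(z),\qquad0\le\rho^w(z)<M.$$

Then $0\le X^w(z)<2^\ell$. A subset of $B$ is *basic* if, for some $w\in\mathcal W$, it is defined by one of the following:

- a value of $\rho^w$;
- a value of one bit of $X^w$;
- a value of $\mathbf H_v(X^w)$, for some $v$ and $r$;
- membership of $X^w$ in one transcript set.

Let $\mathcal A$ be the family of intersections of at most $2k+7$ basic sets, including $B$ itself. There are $|\mathcal W|q^{O(h)}$ basic sets, so

$$|\mathcal A|\le(\Delta h)^{O_k(h)}.\tag{6}$$

For each $A\in\mathcal A$, introduce a scalar $\lambda(A)$ and a vector $x(A)=(y^+(A),y^-(A),u(A))$. The formulation is

$$\lambda(B)=1,\qquad x-x(B)\in L(0),\qquad 0\le\lambda(A)\le1\quad(A\in\mathcal A),\tag{7a}$$

$$x(A)\ge0,\qquad W^\top(y^+(A)-y^-(A))-u(A)\le\lambda(A)\,b\quad(A\in\mathcal A),\tag{7b}$$

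$$\sum_A\alpha_A\big(\lambda(A),x(A)\big)=0\quad\text{whenever}\quad\sum_A\alpha_A\mathbf 1_A=0,\tag{7c}$$

$$w\cdot z(x(A))+K\lambda(A)=\sum_{\rho=0}^{M-1}\rho\,\lambda(A\cap\{\rho^w=\rho\})+M\sum_{a=0}^{\ell-1}2^a\lambda(A\cap\{X^w_a=1\}).\tag{7d}$$

Constraint (7d) is imposed for all $w\in\mathcal W$ and all intersections $A$ of at most $2k$ basic sets. In (7c), a basis of the linear relations suffices, and it has at most $|\mathcal A|$ elements. The size of (7) is thus $n(\Delta h)^{O_k(h)}$.

**Proposition 4.** *The projection of (7) onto $x$ contains $\operatorname{conv}S(b)$.*

*Proof.* For $\hat x\in S(b)$ with $z(\hat x)\in B$, take $\lambda(A)=\mathbf 1_A(z(\hat x))$ and $x(A)=\lambda(A)\hat x$. These values satisfy (7) for every $x\in\hat x+L(0)$. Now use convexity and Proposition 1. $\square$

### 4.4. Tightness

Fix a solution of (7). The numbers $\lambda(A)$ need not come from a probability distribution on $B$, so we first record what can be inferred from them.

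Call a function on $B$ *$m$-local* if $B$ can be partitioned into intersections of at most $m$ basic sets, on each of which the function is constant. A set is $m$-local if its indicator is. Any function of an $m$-local function and an $m'$-local function is $(m+m')$-local.

By (7c), $\lambda$ extends to a linear functional on the span of the indicators $\mathbf 1_A$. By (7a), this functional is nonnegative on every nonnegative $(2k+7)$-local function. All pointwise inequalities to which we apply $\lambda$ below are $\max\{9,2k+4\}$-local, which is within this range. We write $\lambda(E)$ for the value at $\mathbf 1_E$, and $\mathbb E_\theta$ for the average over seeds.

**Lemma 3.** *Fix $w\in\mathcal W$, an integer $Y\in[0,2^\ell)$, a position $a$, and a 4-local set $E$. Write $X=X^w$, and let $o$ be the output of the search on $(X,Y)$. Then*

$$\mathbb E_\theta\,\lambda\big(E\cap\{X_a\ne Y_a,\ o<a\}\big)\le\frac{2h^3}{q}\,\lambda(E).$$

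*Proof.* Let $v_0=a,v_1,\dots,v_h$ be the path from $a$ to the root. Put $D_i=\{H_{v_i}(X)\ne H_{v_i}(Y)\}$. Each $D_i$ is 1-local, and $D_0=\{X_a\ne Y_a\}$.

*Hash collisions.* For $i\ge1$, partition $B$ by the value of $\mathbf H_{v_i}(X)$. This partition does not depend on $r_i$. On a part contained in $D_{i-1}$, the difference $H_{v_i}(X)-H_{v_i}(Y)$ is a nonzero polynomial in $r_i$ of degree less than $h$. Hence

$$\mathbb E_\theta\,\lambda\big(E\cap(D_{i-1}\setminus D_i)\big)\le(h/q)\,\lambda(E).$$

Using $\mathbf 1_{D_0\setminus D_i}\le\mathbf 1_{D_0\setminus D_{i-1}}+\mathbf 1_{D_{i-1}\setminus D_i}$ and induction, we obtain

$$\mathbb E_\theta\,\lambda\big(E\cap(D_0\setminus D_i)\big)\le(h^2/q)\,\lambda(E)\qquad(0\le i\le h).\tag{8}$$

*Test failures.* Let $F_i$ be the set on which the search reaches a node $v$ of height $i$, the vectors $\mathbf H_v(X)$ and $\mathbf H_v(Y)$ differ, and the test does not output their largest differing index. Partition $B$ by the transcript preceding the test at height $i$ and, if such a node $v$ is reached, by the value of $\mathbf H_v(X)$. The parts are intersections of at most two basic sets and do not depend on $s_i$. Each part lies inside $F_i$ for at most a fraction $1/q$ of the choices of $s_i$, and is disjoint from $F_i$ for the others. Thus $F_i$ is 2-local, and

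$$\mathbb E_\theta\,\lambda(E\cap F_i)\le\lambda(E)/q.\tag{9}$$

*Combining the estimates.* Fix a seed. The complete transcripts partition $B$ into basic sets. Let $A$ be one of them with $o<a$. We claim that $A\cap D_{i-1}\subseteq F_i$ for some $i\in\{1,\dots,h\}$. There are two cases.

- Case 1: At some $v_i$, the search stops or moves to a child lower than $v_{i-1}$. On $D_{i-1}$, this is a test failure.
- Case 2: The search leaves the path toward a higher child. Since $o<a$, it later stops at a node $v$ of some height $i\ge1$. It entered $v$ only because $H_v(X)\ne H_v(Y)$. Hence $\mathbf H_v(X)\ne\mathbf H_v(Y)$, and $A\subseteq F_i$.

The claim gives the 9-local inequality

$$\mathbf 1_{E\cap A\cap D_0}\le\mathbf 1_{E\cap A\cap F_i}+\mathbf 1_{E\cap A\cap(D_0\setminus D_{i-1})}.$$

Apply $\lambda$, sum over these parts $A$, and add the omitted nonnegative terms on the right. We get

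$$\lambda\big(E\cap D_0\cap\{o<a\}\big)\le\sum_{i=1}^h\Big[\lambda(E\cap F_i)+\lambda\big(E\cap(D_0\setminus D_{i-1})\big)\Big].$$

Averaging over seeds and using (8) and (9) proves the lemma. $\square$

**Proposition 5.** *Let $z^0\in B$ and $w_1,\dots,w_k\in\mathcal W$. For each seed $\theta$, there is a partition $\Pi_\theta\subseteq\mathcal A$ of $B$ such that, with $\bar z_A=z(x(A))/\lambda(A)$,*

$$\mathbb E_\theta\sum_{A\in\Pi_\theta:\ \lambda(A)>0}\lambda(A)\,\psi\big(w_i\cdot(\bar z_A-z^0)\big)\ge0\qquad(i=1,\dots,k).$$

*Proof.* For $0\le\rho<M$, let $Y^i(\rho)$ be an integer nearest to $(w_i\cdot z^0+K-\rho)/M$. It lies in $[0,2^\ell)$. Partition $B$ according to the values $\rho^{w_i}(z)$ and the transcripts of the searches on $\big(X^{w_i}(z),Y^i(\rho^{w_i}(z))\big)$, for $i=1,\dots,k$. This defines $\Pi_\theta$. Its parts are intersections of at most $2k$ basic sets.

Fix $i$ and write $w=w_i$. Choose a uniform seed $\theta$, and then choose $A\in\Pi_\theta$ with probability $\lambda(A)$. The pair $(\theta,A)$ determines the residue $\rho$, the integer $Y=Y^i(\rho)$, and the output $o$ of the $i$th search. Put $\sigma=0$ if $o=-1$, and $\sigma=1-2Y_o$ otherwise. Let $t=w\cdot(\bar z_A-z^0)$. We must show that $\mathbb E\psi(t)\ge0$.

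*Step 1: a random integer.* Condition on $(\theta,A)$, and take the sets $I_j$ and $G_j$ of Lemma 2 for $Y$. For each $j$, the numbers

$$\lambda\big(A\cap\{\text{the bits of }X^w\text{ in }I_j\text{ have given values}\}\big)/\lambda(A)$$

form a probability distribution. These distributions agree on overlaps. By property 1, they are the marginals of one random integer $\hat X\in[0,2^\ell)$: draw the new bits of each $I_j$ conditionally on those shared with $I_{j-1}$.

Put $\delta=\hat X-Y$ and $\nu=\mathbb E|\delta|$, where $\nu$ is an unconditional expectation. By (7d),

$$t=M\,\mathbb E[\delta\mid\theta,A]+s,\qquad s=MY+\rho-K-w\cdot z^0\in\mathbb Z,\qquad|s|\le M/2.\tag{10}$$

If $o\ge0$, then $X^w_o\ne Y_o$ throughout $A$, so $\hat X_o\ne Y_o$ almost surely. In particular,

$$\Pr(\sigma\ne0)\le\Pr(\delta\ne0)\le\nu.\tag{11}$$

*Step 2: the weighted error.* If $\sigma\ne\operatorname{sgn}\delta$, then $\delta\ne0$ and $o$ is below the highest position where $\hat X$ and $Y$ differ. Property 4 gives

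$$|\delta|\,\mathbf 1[\sigma\ne\operatorname{sgn}\delta]\le\sum_j2^{j+2}\sum_{a\in I_j}\mathbf 1[\hat X\in G_j,\ \hat X_a\ne Y_a,\ o<a].$$

Given $(\theta,A)$, each event on the right depends only on the bits in $I_j$. For a fixed residue $\rho_0$, let $E=\{\rho^w=\rho_0,\ X^w\in G_j\}$, where $G_j$ and $I_j$ are those of $Y^i(\rho_0)$. This set is 4-local, and $\lambda(E)=\Pr(\rho=\rho_0,\ \hat X\in G_j)$. The probability that $\rho=\rho_0$ and the event on the right occurs is exactly the left side of Lemma 3.

Summing over $\rho_0$, $j$ and $a$, and then using property 3, we obtain

$$\mathbb E\big[|\delta|\,\mathbf 1[\sigma\ne\operatorname{sgn}\delta]\big]\le16\cdot\frac{2h^3}{q}\,\mathbb E\sum_j2^j\mathbf 1[\hat X\in G_j]\le\frac{64h^3}{q}\,\nu\le\frac\nu M.\tag{12}$$

*Step 3: comparison of the two terms of $\psi$.* By (12), $\mathbb E[\sigma\delta]\ge(1-2/M)\nu$. Since $(|t|-R)^+\ge\sigma t-R\,\mathbf 1[\sigma\ne0]$, relations (10) and (11) give

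$$\mathbb E(|t|-R)^+\ge(M-2)\nu-(M/2+R)\nu=2C\nu.$$

Because $s$ is an integer, (10)–(12) also give

$$\mathbb E\operatorname{dist}(t,\mathbb Z)\le\Pr(\sigma\ne0)+M\,\mathbb E\big[|\delta|\,\mathbf 1[\sigma=0]\big]\le2\nu.$$

Therefore $\mathbb E\psi(t)\ge0$. $\square$

**Proposition 6.** *The projection of (7) onto $x$ equals $\operatorname{conv}S(b)$.*

*Proof.* By Proposition 4, it suffices to show that every solution of (7) satisfies every inequality valid for $S(b)$. Let $c\cdot x$ be bounded below on $S(b)$, and define $f$ as in Proposition 2. By Propositions 1 and 2, the minimum over $S(b)$ equals $f(z^0)$ for some $z^0\in B$, and $f\ge f(z^0)$ on $\mathbb Z^k$.

Apply Proposition 3 to $f(z^0+\cdot)-f(z^0)$, and apply Proposition 5 to the resulting directions. If $\lambda(A)>0$, then $x(A)/\lambda(A)\in L(b)$, so $c\cdot x(A)\ge\lambda(A)f(\bar z_A)$. If $\lambda(A)=0$, then $x(A)\in L(0)$, so $c\cdot x(A)\ge0$. Constraints (7a) and (7c) now give

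$$\begin{aligned}c\cdot x-f(z^0)&\ge\mathbb E_\theta\sum_{A\in\Pi_\theta:\ \lambda(A)>0}\lambda(A)\big(f(\bar z_A)-f(z^0)\big)\\&\ge\frac1R\sum_{i=1}^k\gamma_i\,\mathbb E_\theta\sum_{A\in\Pi_\theta:\ \lambda(A)>0}\lambda(A)\,\psi\big(w_i\cdot(\bar z_A-z^0)\big)\ \ge\ 0.\qquad\square\end{aligned}$$

### 4.5. Proof of Theorem 1

The vectors $b$ in (1) satisfy $\|b\|_\infty\le U+1$, so $N=\Delta(|T|(U+1)+2n)$ serves for all $\chi$. Then $\log_2(k\Lambda N+2)=O_k(\log(n\Delta U))$. Since $(m+1)^{m+1}\ge2m^m$, it follows that $h\le\mu+O_k(1)$.

The staffing levels occur in (7) only through the products $\lambda(A)\chi_t$ in (7b). Write $\chi_t=\sum_a2^a\xi_{ta}$. Replace each product $\lambda(A)\xi_{ta}$ by a variable $\pi_{Ata}$ satisfying the inequalities of McCormick (1976):

$$0\le\pi_{Ata}\le\xi_{ta},\qquad\lambda(A)+\xi_{ta}-1\le\pi_{Ata}\le\lambda(A).$$

For binary $\xi$, these force $\pi_{Ata}=\lambda(A)\xi_{ta}$. They add $O(n\ell|\mathcal A|)$ variables and constraints. Finally, append the linear map from Section 3.2 that recovers $u$. The resulting system has the required form. It is exact by Proposition 6, and (6) gives its size. $\square$

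## 5. Consequences and Limits

The first corollary follows by minimizing over the system of Theorem 1 in each scenario.

**Corollary 1.** *Suppose that the assumptions of Theorem 1 hold in each of finitely many scenarios. Suppose also that each recourse function is finite and is the minimum of a linear cost over $\mathcal P(\chi)$, plus an affine function of $\chi$. Then, on $\{0,\dots,U\}^T$, the expected recourse function agrees with a convex polyhedral function of $\xi$. The two-stage problem has an exact formulation whose only integer variables are the first-stage variables and $|T|\lceil\log_2(U+1)\rceil$ binary variables shared by all scenarios.*

For a single right-hand side, the dependence on its magnitude can be removed.

**Corollary 2.** *Fix $k$ and $\Delta$. Let $A\in\mathbb Z^{m\times p}$ have all subdeterminants at most $\Delta$ in absolute value, and suppose that deleting $k$ columns makes it totally unimodular. For every $b\in\mathbb Z^m$, the polyhedron $\operatorname{conv}\{y\in\mathbb Z^p:Ay\le b\}$ has an extended formulation of size $O((m+p)^{O_k(1)})$. The implied constant depends only on $k$ and $\Delta$.*

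*Proof.* Take $W=A^\top$, so that $n=m+p$. The polyhedron is the image of the face $u=0$ of $\operatorname{conv}S(b)$ under $y=y^+-y^-$. It therefore suffices to treat $\operatorname{conv}S(b)$.

Write $L(b)$ in equality form with slack variables. The rows of the inverses of its bases define hyperplanes through the origin, which cut the space of right-hand sides into pointed cones. Choose a full-dimensional closed cone containing $b$. Its extreme rays have integer generators with entries at most $m!\Delta^m$ in absolute value. After multiplication by $\Delta!$, these generators have integer basic solutions for every basis.

Write $b=\sum_{i=1}^m\alpha_ie_i$ with $\alpha_i\ge0$, using these scaled generators. With $\kappa=4n^2\Delta^2$, put

$$b''=\sum_i(\lfloor\alpha_i\rfloor-\kappa)^+e_i,\qquad b'=b-b''.$$

We claim that

$$\operatorname{conv}S(b)=\operatorname{conv}S(b')+L(b'').\tag{13}$$

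Both sides have recession cone $L(0)$, so consider an objective that is nonnegative on $L(0)$. One basis is optimal throughout the chosen cone. Let $\bar x(\cdot)$ be its basic solution, including slacks. This map is linear, and $\bar x(b'')$ is integer. Adding $\bar x(b'')$ to an optimum over $S(b')$ shows that the minimum on the left of (13) is at most the minimum on the right.

For the converse, we use the proximity theorem of Cook et al. (1986). For a feasible and bounded integer program in inequality form with $n'$ variables and subdeterminants at most $\Delta$, every optimum of the relaxation is within $n'\Delta$ of an integer optimum in the maximum norm. Here $n'\le2n$. Thus there is an integer optimum $x^*$ for $b$ within $\kappa$ of $\bar x(b)$, slacks included.

If a coordinate of $\bar x(b'')$ is positive, then that coordinate of $\bar x(e_i)$ is at least $1$ for some $i$ with $\alpha_i>\kappa$. The coefficient of $e_i$ in $b'$ is then at least $\kappa$, so the same coordinate of $\bar x(b')$ is at least $\kappa$. Hence $x^*-\bar x(b'')\ge0$, and this vector is an integer solution for $b'$. This proves (13).

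Finally, $\log(2+\|b'\|_\infty)=O(n\log n)$ for fixed $\Delta$. Proposition 6 applied to $b'$, together with (13), gives the stated size. $\square$

Two examples with $k=1$ and $\Delta=2$ explain the form of these results.

**Example 1.** The digits $\xi$ cannot be replaced by $\chi$ in Theorem 1. Take three periods, the patterns $\{1,2\}$, $\{2,3\}$ and $\{1,3\}$, and $d=(2,0,0)$. Minimize total overstaffing plus understaffing, which is affine in $(x,\chi)$. The optimal value is $0$ at $\chi=(0,0,0)$ and at $\chi=(2,0,0)$. It is at least $1$ at $\chi=(1,0,0)$, because every pattern covers two periods. A system with right-hand side affine in $\chi$ would make this value convex.

**Example 2.** Consider $\sum_{i=1}^py_i=2z$ with $0\le y_i\le\beta_i$ and all variables integer. For $\beta_i=1$, the hull is a copy of the parity polytope, which has exponentially many facets (Jeroslow 1975). Auxiliary variables are therefore necessary in Corollary 2. For $\beta_i=2^i$, the vertices of the hull use $2^p$ different values of $z$, so a disjunction over these values has exponentially many terms.

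## 6. Concluding Remarks

With bounded subdeterminants and bounded data, a fixed number of exceptional patterns increases the size of a tight second-stage formulation by only a polylogarithmic factor. The price is auxiliary continuous variables and a binary encoding of the staffing levels. The exponents produced by our proof are large, and smaller formulations for a single split shift would be of practical interest. When $k$ is fixed and $\Delta$ grows polynomially with $n$, our bound is only quasi-polynomial. Whether a polynomial bound holds in that case remains open.
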